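\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{mainresult}{Main result}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{The winner of every matchup between competing random walks on a path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent constant-speed random walks move on the path
\(\{0,\dots,N\}\), and each scores the vertices that it reaches first. Si
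proved that a central start beats every noncentral start in expectation. We
determine the expected winner for every pair of starts on every path. The start
nearer the center wins, with one exception up to reflection: for \(N\geq4\), an
endpoint beats the neighbor of the opposite endpoint. The winning relation
therefore has a cycle exactly when the path has at least five vertices. Outside
the exception, the advantage of \(a\) over \(b\) equals
\((a-b)(N-a-b)(N-|a-b|)/N^2\) up to explicit absolute factors. The proof rests
on a superharmonicity property of the payoff summed over targets. In the
limiting game between reflected Brownian motions the exception disappears, and
the midpoint is quadratically stable. This exponent is sharp and replaces the
known cubic bound. We also show that the normalized payoff converges uniformly
at the optimal rate \(1/N\).
\end{abstract}

\tableofcontents

\section*{Introduction}
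\addcontentsline{toc}{section}{Introduction}

In the first-passage location game, each of two players places a random walker
on a graph and receives the vertices that this walker visits before the other.
On a path the equilibria are known: both players go to the center. That
statement concerns one or two rows of the payoff matrix. It does not say who
wins when neither player is central, or what to play when the center is not
available.

The natural guess is that the start nearer the center always wins. We show that
the guess is correct for Brownian motion, and that on a path with at least five
vertices it fails for exactly one pair of starts and its mirror image. All
walks run in continuous time and jump at total rate one from every vertex,
endpoints included.

The mechanism is a maximum principle for the whole payoff. The probability of
winning a given target is harmonic in the two starts, unless one of them is the
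target. After summing over targets, the Laplacian at \((a,b)\) thus involves
only the two targets \(a\) and \(b\), and their contributions can be compared by
monotonicity. What remains is the case of an opponent at an endpoint. There the
outcome depends on numerical constants: on long paths, the exception occurs
because \(\pi/4=0.785\ldots\) is smaller than
\(2\sum_{j\geq0}\sech((j+\frac12)\pi)=0.834\ldots\).

\subsection*{Related work and points of comparison}

Coloring by first arrival goes back to Gomes J\'unior, Lucena, da Silva, and
Hilhorst~\cite{gomes}, and was developed on finite graphs by
Miller~\cite{miller}. Recent work treats interfaces on a cycle~\cite{cnt},
competitive ranges~\cite{baccara}, and fluctuations of discovery
shares~\cite{plaud}. In these papers the starts are not chosen strategically.

The closest work is that of Si~\cite{si}, who introduced the game. Theorem~6.1
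there states that on every path each central vertex strictly defeats each
noncentral one, and deduces all equilibria. Theorem~7.1 there states that the
Brownian payoff \(F\) is continuous on \([0,1]^2\), that the normalized path
payoff converges to it uniformly, and that
\(F(\frac12,y)-\frac12\geq|1-2y|^3/400\). It gives no rate of convergence. We
know of no later improvement of either theorem, and we strengthen both. The
results of~\cite{si} on graphs other than paths are not addressed here.

Three elementary tools are taken from~\cite{si}: the quadratic barrier, the
monotonicity of the one-sided race in the length of the path, and the pairing
of targets between the starts. Their proofs are included. The continuity of
\(F\) is the only result of~\cite{si} that we use without proof. The
decomposition of a passage time into exponential variables is
classical~\cite{keilson}, and our density bound \eqref{eq:density} has a close
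analogue on \(\mathbb Z\) in \cite[Lemma~3.3]{cnt}.

\subsection*{Main results}

Let \(U_N(a,b)\) be the expected score on \(\{0,\dots,N\}\) of a walker started
at \(a\) against one started at \(b\). Put \(A_N=U_N-(N+1)/2\), and say that
\(a\) \emph{beats} \(b\) if \(A_N(a,b)>0\). Define
\[
w(x,y)=(x-y)(1-x-y)(1-|x-y|),
\qquad
w_N(a,b)=N\,w\!\left(\frac aN,\frac bN\right).
\]
Since \((x-y)(1-x-y)=(y-\frac12)^2-(x-\frac12)^2\), the function \(w\) is
positive exactly when \(x\) is strictly nearer to \(\frac12\) than \(y\) is.
Call \((a,b)\) \emph{exceptional} if \(N\geq4\) and \(\{a,b\}\) is
\(\{0,N-1\}\) or \(\{1,N\}\).

\begin{mainresult}[All matchups on all paths; Theorem~\ref{thm:paths}]
Starts equidistant from the center tie. Every other nonexceptional pair
satisfies
\[
\frac1{1000}\leq\frac{A_N(a,b)}{w_N(a,b)}\leq13,
\]
so the start nearer the center wins. In every exceptional pair the endpoint
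wins.
\end{mainresult}

\begin{mainresult}[Optimal Brownian rate; Theorem~\ref{thm:rate}]
For an absolute constant \(C\),
\[
\max_{0\leq a,b\leq N}
\left|\frac{U_N(a,b)}{N+1}-F\!\left(\frac aN,\frac bN\right)\right|
\leq\frac CN,
\]
and the left side is not \(o(1/N)\).
\end{mainresult}

\begin{mainresult}[Continuum order and quadratic stability;
Theorem~\ref{thm:continuum}]
In the Brownian game the start nearer the midpoint always wins, by an amount
comparable to \(|w|\). For every \(y\in[0,1]\),
\[
\frac3{320}(1-2y)^2\leq F\!\left(\frac12,y\right)-\frac12
\leq\frac{\pi^2}8(1-2y)^2 .
\]
\end{mainresult}

\subsection*{Proof architecture and numerical input}

\noindent\textbf{Finite paths.}
Section~\ref{sec:model} collects one-dimensional estimates.
Section~\ref{sec:super} proves superharmonicity, reduces the lower bound to
endpoint opponents, and proves the upper bound. Section~\ref{sec:tie} decides
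the exceptional pair by estimating a sum of tie densities.
Section~\ref{sec:endpoint} treats all other starts against an endpoint, and
Section~\ref{sec:class} assembles the classification.

\noindent\textbf{Brownian limit.}
Section~\ref{sec:brownian} obtains the rate from the Fourier comparison of
Section~\ref{sec:tie}, and then passes the finite bounds to the limit.

\noindent\textbf{Numerical input.}
Apart from elementary constants, the proofs use twenty evaluations of explicit
finite formulas. They are tabulated in Appendix~\ref{app}.

\section{Model, passage-time formulas, and kernel bounds}\label{sec:model}

Let \(N\geq2\); on smaller paths all matchups are ties. The generator \(\cL\)
maps \(g\) to its average over the neighbors minus \(g\). Let \(q_z(a,b)\) be
the probability that the walk from \(a\) hits \(z\) before the independent walk
from \(b\), a tie counting one half. Then \(U_N=\sum_{z=0}^Nq_z\). We write
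\(A=A_N\). Exchanging the players and reflecting the path give
\[
A(a,b)=-A(b,a)=A(N-a,N-b),
\]
and \(w_N\) has the same symmetries. It therefore suffices to study
\[
\cT=\{(a,b):0\leq b<a<N-b\}.
\]
We use throughout the abbreviations
\[
d=a-b,\qquad s=N-a-b,\qquad u=N-a .
\]
By symmetry \(A=0\) when \(d=0\) or \(s=0\). On \(\cT\) we have
\(w_N=sd(N-d)/N^2\). Put \(\Delta=2(\cL^{(1)}+\cL^{(2)})\), the five-point
Laplacian with reflection. By the Markov property, \(\Delta q_z(a,b)=0\) for
\(z\notin\{a,b\}\).

\subsection{Passage times}

Let \(T_{k,L}\) be the time to hit \(0\) from \(k\) on \(\{0,\dots,L\}\). Write
\(T_L=T_{L,L}\), and let \(f_L\) be its density. A prime marks an independent
variable. Unfolding at \(L\) identifies \(T_{k,L}\) with the exit time from
\((0,2L)\) of a rate-one walk on \(\mathbb Z\). It is stochastically increasing
in \(k\) and in \(L\). Solving the backward equation gives
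\begin{equation}\label{eq:laplace}
\E e^{-\lambda T_{k,L}}=\frac{\cosh((L-k)\theta)}{\cosh(L\theta)},
\qquad \cosh\theta=1+\lambda,\quad \re\lambda\geq0 .
\end{equation}
For a given \(L\) and \(0\leq j<L\), define \(\phi_j,\lambda_j,\theta_j>0\) by
\[
\phi_j=\frac{(2j+1)\pi}{2L},\qquad
\lambda_j=1-\cos\phi_j,\qquad
\cosh\theta_j=1+\lambda_j .
\]
Along the curve \(\cosh\theta=2-\cos\phi\) we have
\(d\theta/d\phi=\sqrt{(1-t)/(1+t)}\in[1-t,1]\), where \(t=\sin^2(\phi/2)\).
Hence \(\theta\) is increasing and concave on \([0,\pi]\), and
\begin{equation}\label{eq:theta}
\phi_j(1-\phi_j^2/12)\leq\theta_j\leq\phi_j .
\end{equation}
Expanding the constant function in the eigenfunctions \(\sin(k\phi_j)\) of the
killed walk gives
\begin{equation}\label{eq:spectral}
\Pr(T_{k,L}>t)
=\frac1L\sum_{j=0}^{L-1}\cot\frac{\phi_j}2\,\sin(k\phi_j)\,e^{-\lambda_jt}.
\end{equation}

The function \(\cosh(L\theta)\) is a polynomial of degree \(L\) in \(\lambda\)
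with zeros \(-\lambda_j\). So \(T_L\) is a sum of independent exponential
variables with rates \(\lambda_0,\dots,\lambda_{L-1}\). In particular
\(e^{\lambda_0t}f_L(t)\) is nondecreasing, and \eqref{eq:spectral} identifies
its limit. Thus
\begin{equation}\label{eq:onemode}
\Pr(T_L>t)\geq e^{-\lambda_0t},
\qquad
f_L(t)\leq\frac{\sin\phi_0}L\,e^{-\lambda_0t}.
\end{equation}
The same decomposition gives \(f_L\leq\lambda_0\leq\pi^2/(8L^2)\). The unfolded
walk from \(k\) leaves \((0,2k)\) at a time distributed as \(T_k\), and by
symmetry this time is independent of the exit side. Therefore \(T_{k,L}\) is
\(T_k\) plus an independent variable, and
\begin{equation}\label{eq:density}
\text{the density of \(T_{k,L}\) is at most \(\pi^2/(8k^2)\)}
\qquad(1\leq k\leq L).
\end{equation}

\subsection{The one-sided race}

For \(0\leq x,y\leq L\), not both zero, put
\(h_L(x,y)=2\Pr(T_{x,L}<T'_{y,L})-1\). This function is harmonic for
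\(x,y\geq1\), vanishes on the diagonal, and equals one at \(x=0\).

Two observations will be used twice. First, for \(k,l\geq1\), the backward
equation shows that applying \(\cL\) in the variable \(k\) to
\(\Pr(T_{k,L}<T'_{l,M})\) yields the integral of the product of the two
densities. By \eqref{eq:density},
\begin{equation}\label{eq:tiebound}
\cL^{(1)}\Pr(T_{k,L}<T'_{l,M})\leq\frac{\pi^2}{8\max(k,l)^2}.
\end{equation}
Second, let \(i\) denote the distance from a reflecting endpoint, and suppose
\(\cL g(i)\leq c\) for \(0\leq i<K\). Induction gives
\(g(i+1)-g(i)\leq(2i+1)c\) in that range, so
\begin{equation}\label{eq:taylor}
g(i)-g(v)\leq c\,(i^2-v^2)\qquad(0\leq v\leq i\leq K).
\end{equation}

\begin{lemma}[Kernel bounds]\label{lem:h}
For \(0\leq x<y\leq L\), we have \(h_L(x,y)\leq h_{L+1}(x,y)\) and
\[
\frac{(L-x)^2-(L-y)^2}{L^2}\leq h_L(x,y)
\leq\frac{\pi^2}4\,\frac{(L-x)^2-(L-y)^2}{y^2}.
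\]
\end{lemma}

\begin{proof}
The first two inequalities are from \cite[Sections~4.1 and~5.1]{si}. Since
\(h_{L+1}(x,L+1)\geq h_{L+1}(x,L-1)\), the function \(h_{L+1}\) is
superharmonic on \(\{1\leq x<y\leq L\}\) for the chain reflected at \(L\). It
has the same boundary values as \(h_L\), so it dominates \(h_L\). The quadratic
on the left is harmonic, also at \(y=L\). It vanishes on the diagonal and is at
most one at \(x=0\), so it lies below \(h_L\). For the last inequality, apply
\eqref{eq:tiebound} and \eqref{eq:taylor} to \(g(i)=h_L(L-i,y)\), which
vanishes at \(i=L-y\).
\end{proof}

\section{Superharmonicity, reduction to the boundary, and the upper bound}
\label{sec:super}

\begin{theorem}[Superharmonicity of the payoff]\label{thm:super}
If \((a,b)\in\cT\) and \(b\geq1\), then \(\Delta A(a,b)\leq0\).
\end{theorem}

\begin{proof}
Put \(r(M,L)=\Pr(T_{d,M}<T'_{1,L})\). Only the targets \(a\) and \(b\)
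contribute to \(\Delta A(a,b)\). We have \(q_a(a,b)=1\), \(q_b(a,b)=0\), and
\begin{align*}
q_a(a-1,b)&=1-r(a,a), & q_b(a,b+1)&=r(N-b,N-b),\\
q_a(a+1,b)&=1-r(a,N-a), & q_b(a,b-1)&=r(N-b,b).
\end{align*}
If \(d\geq2\), moving the walker who is not on the target changes nothing. If
\(d=1\), such moves contribute \(-\frac12\) to \(\Delta q_a\) and \(+\frac12\)
to \(\Delta q_b\), and these cancel. Hence
\[
-\Delta A(a,b)
=\bigl[r(a,a)-r(N-b,N-b)\bigr]+\bigl[r(a,N-a)-r(N-b,b)\bigr].
\]
On \(\cT\) we have \(a<N-b\) and \(N-a>b\). The first bracket is nonnegative
because \(r(M,M)=(1-h_M(1,d))/2\) is nonincreasing in \(M\), by
Lemma~\ref{lem:h}. The second is nonnegative because \(r(M,L)\) is
nonincreasing in \(M\) and nondecreasing in \(L\).
\end{proof}

The comparison function is
\[
\psi(a,b)=\frac{sd\,(N^2+s^2-d^2)}{N^3}.
\]
It satisfies \(\psi\geq w_N\) on \(\cT\), and \(\psi(a,0)=2au^2/N^2\).

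\begin{corollary}[Reduction to endpoint opponents]\label{cor:reduction}
Let \(c,\varepsilon\geq0\). If \(A\geq c\psi-\varepsilon\) at the points
\((a,0)\) with \(2\leq a\leq N-2\), then \(A\geq c\psi-\varepsilon\) at every
point of \(\cT\) with \(b\geq1\).
\end{corollary}

\begin{proof}
In the coordinates \((s,d)\), the neighbors of a point with \(b\geq1\) are
\((s\pm1,d\pm1)\). Averaging over them preserves \(sd\), and adds \(3sd\) to
each of \(s^3d\) and \(sd^3\). So \(\psi\) is harmonic there, and
\(A-c\psi+\varepsilon\) is superharmonic on \(\cT\cap\{b\geq1\}\). Each outer
neighbor of this set either has \(sd=0\), where \(A=\psi=0\), or is one of the
listed points. The minimum principle finishes the proof.
\end{proof}

The point \((N-1,0)\) is not adjacent to \(\cT\cap\{b\geq1\}\). This is why a
negative value there does not spread.

\begin{proposition}[Upper bound]\label{prop:upper}
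On \(\cT\),
\[
A(a,b)\leq\frac{\pi^2}2\,s\,\min\left\{\frac dN,\frac{N-d}d\right\}
\leq13\,w_N(a,b).
\]
\end{proposition}

\begin{proof}
We split the targets as in \cite[Section~5]{si}. The targets \(a\) and \(b\)
together contribute zero to \(A\). For \(b<z<a\), let \(z'=a+b-z\). Then
\[
q_z(a,b)=\Pr(T_{a-z,z'+s}<T'_{z-b,z})
\leq\Pr(T_{a-z,z'}<T'_{z-b,z+s})=1-q_{z'}(a,b),
\]
so these targets contribute at most zero. The outer targets give
\[
2A(a,b)\leq\sum_{t=1}^{u}h_{a+t}(t,t+d)-\sum_{t=1}^{b}h_{N-b+t}(t,t+d).
\]
By Lemma~\ref{lem:h}, the terms with \(t\leq b\) have a nonpositive total, and
\[
2A(a,b)\leq\frac{\pi^2}4\sum_{t=b+1}^{u}\frac{a^2-b^2}{(t+d)^2}
\leq\frac{\pi^2}4\,\frac{d(a+b)\,s}{a(N-b)}\leq\frac{\pi^2sd}N .
\]

For the other half of the minimum, let \(a<a'\leq N\) and consider
\(\cL^{(1)}A(a',b)\). The target \(b\) contributes zero, and the target \(a'\)
at most zero. Since \(a'-b\geq d+1\), \eqref{eq:tiebound} gives
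\[
\cL^{(1)}A(a',b)
\leq\frac{\pi^2}8\sum_{z\in\mathbb Z}\frac1{\max(|z-a'|,|z-b|)^2}
\leq\frac{\pi^2}4\sum_{k\geq(d+1)/2}\frac1{k^2}\leq\frac{\pi^2}{2d}.
\]
Apply \eqref{eq:taylor} to \(g(i)=A(N-i,b)\), using \(g(b)=0\) and
\(u^2-b^2=s(N-d)\).

Finally, with \(t=d/N\), the resulting bound on \(A/w_N\) is
\(\frac{\pi^2}2\min\{(1-t)^{-1},t^{-2}\}\leq\frac{\pi^2}4(3+\sqrt5)<13\).
\end{proof}

\section{Tie densities, Fourier comparison, and the exceptional pair}
\label{sec:tie}

Define
\[
D(L,M)=\int_0^\infty f_L(t)f_M(t)\,dt,\qquad
\Sigma_N=\sum_{L=1}^{N-1}D(L,N-L),\qquad
\gamma_N=\Pr(T_N<T'_{1,N}).
\]
The backward equation at the reflecting endpoint gives
\begin{equation}\label{eq:step}
\Pr(T_{M-1,M}<T'_L)-\Pr(T_M<T'_L)=D(L,M).
\end{equation}
Subtracting \(A(N,0)=0\) from \(A(N-1,0)\) target by target, we obtain
\begin{equation}\label{eq:exception}
A(N-1,0)=\Sigma_N-\gamma_N .
\end{equation}
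By \eqref{eq:laplace} and \eqref{eq:spectral},
\begin{equation}\label{eq:explicit}
D(L,M)=\frac1L\sum_{j=0}^{L-1}\frac{(-1)^j\sin\phi_j}{\cosh(M\theta_j)},
\qquad
N\gamma_N=\sum_{j=0}^{N-1}\frac{1+\cos\phi_j}{\cosh(N\theta_j)},
\end{equation}
where the second formula uses the angles for \(L=N\). Write
\(\beta_j=(j+\frac12)\pi\).

\begin{proposition}[Tie-sum estimate]\label{prop:tie}
For every \(N\geq4\),
\[
0.753<N\Sigma_N<N\gamma_N .
\]
As \(N\to\infty\), \(N\Sigma_N\to\pi/4\) and
\(N\gamma_N\to2\sum_{j\geq0}\sech\beta_j\).
\end{proposition}

The proof replaces the walks by Brownian motions, and then the sum over \(L\)
by an integral.

\subsection{Comparison of characteristic functions}

Let \(\mathcal K=\{x+iy:0\leq y\leq x\}\). On this sector,
\(e^{-2x}\cos2y\geq-e^{-3\pi/4}/\sqrt2>-0.0671\). For \(\zeta=x+iy\) we have
\[
|\cosh\zeta|\geq\frac{e^x}2(1+e^{-2x}\cos2y),
\qquad
|\tanh\zeta|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}.
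\]
It follows that
\begin{equation}\label{eq:sector}
|\sech\zeta|\leq2.15\,e^{-\re\zeta},\qquad|\tanh\zeta|\leq1.145
\qquad(\zeta\in\mathcal K).
\end{equation}
For \(\omega>0\), let \(\Theta=\Theta(\omega)\) be the solution of
\(\cosh\Theta=1+i\omega\) with \(\re\Theta>0\) and \(0<\im\Theta<\pi/2\). Let
\(\vartheta=(1+i)\sqrt\omega\). The right side of \eqref{eq:laplace} at
\(\theta=\Theta\) is \(\E e^{-i\omega T_{k,L}}\). At \(\theta=\vartheta\) it is
the same transform for standard Brownian motion reflected at \(L\).

\begin{lemma}[Walk--Brownian comparison]\label{lem:fourier}
Let \(c,R>0\). Suppose that \(\Phi:\mathcal K\to\mathbb C\) is continuously
differentiable in the real sense, and that its differential at \(\zeta\) has
norm at most \(cRe^{-R\re\zeta}\). Then
\[
|\Phi(\Theta)-\Phi(\vartheta)|
\leq\frac{cR}{24}(2\omega)^{3/2}
\left(e^{-R\sqrt\omega}+\mathbf 1_{\{\omega>4\}}(2\omega)^{-R}\right).
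\]
\end{lemma}

\begin{proof}
Let \(\alpha=\re\Theta\). Taking real and imaginary parts gives
\[
\im\Theta=\arccos(\sech\alpha)=\int_0^\alpha\sech t\,dt\leq\alpha,
\qquad
\omega=\sinh\alpha\tanh\alpha .
\]
So \(\Theta\in\mathcal K\) and \(e^\alpha\geq2\omega\). All nonconstant terms
in the Taylor series of \(\alpha^{-4}(\alpha^2\cosh\alpha-\sinh^2\alpha)\) are
negative, and its value at \(2\) is positive. Thus \(\omega\leq\alpha^2\) when
\(\alpha\leq2\), and consequently \(\alpha\geq\sqrt\omega\) when
\(\omega\leq4\). On the segment from \(\vartheta\) to \(\Theta\), the factor
\(e^{-R\re\zeta}\) is therefore at most the last factor in the statement.

It remains to bound the length of the segment. Since
\(\sinh(\Theta/2)=\vartheta/2\), we have
\(d\Theta/d\vartheta=(1+i\omega/2)^{-1/2}\). This differs from one by at most
\(\omega/4=|\vartheta|^2/8\). Integration along the ray gives
\(|\Theta-\vartheta|\leq|\vartheta|^3/24=(2\omega)^{3/2}/24\).
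\end{proof}

Let \(D^{\mathrm B}(L,M)\) be the Brownian analogue of \(D(L,M)\), and let
\(L+M=N\). Put \(\Phi(\zeta)=\sech(L\zeta)\,\overline{\sech(M\zeta)}\).
Plancherel's identity gives
\[
D(L,M)-D^{\mathrm B}(L,M)
=\frac1\pi\re\int_0^\infty\bigl(\Phi(\Theta)-\Phi(\vartheta)\bigr)\,d\omega .
\]
By \eqref{eq:sector}, Lemma~\ref{lem:fourier} applies with \(R=N\) and
\(c=5.3>2.15^2\cdot1.145\). Since
\(\int_0^\infty\omega^{3/2}e^{-N\sqrt\omega}d\omega=48/N^5\), we obtain, for
\(N\geq17\),
\begin{equation}\label{eq:termwise}
|D(L,M)-D^{\mathrm B}(L,M)|
\leq\frac{5.3}\pi\left(\frac{2^{5/2}}{N^4}+\frac{N\,8^{5/2-N}}{24(2N-5)}\right)
\leq\frac{9.6}{N^4}.
\end{equation}

\subsection{The Brownian tie sum}

\begin{lemma}[Riemann-sum error]\label{lem:poisson}
For \(N\geq2\),
\[
\left|N\sum_{L=1}^{N-1}D^{\mathrm B}(L,N-L)-\frac\pi4\right|
\leq106\sum_{n\geq1}e^{-2.92\sqrt{nN}} .
\]
\end{lemma}

\begin{proof}
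Let \(\tau\) be the exit time of standard Brownian motion from \((-1,1)\). Its
density is \(g(t)=\sum_{j\geq0}(-1)^j\beta_je^{-\beta_j^2t/2}\), and
\(\E e^{-x^2\tau/2}=\sech x\). By scaling,
\[
D^{\mathrm B}(L,M)=L^{-2}\Lambda(M/L),
\qquad
\Lambda(r)=\E g(r^2\tau)=\sum_{j\geq0}(-1)^j\beta_j\sech(\beta_jr).
\]
The series is holomorphic for \(\re r>0\). The symmetry of \(D^{\mathrm B}\)
gives \(\Lambda(1/r)=r^2\Lambda(r)\). Hence \(Y(z)=D^{\mathrm B}(z,1-z)\)
extends to a continuous function of period one with \(Y(0)=0\), and the sum in
the statement is \(N^{-1}\sum_{L=0}^{N-1}Y(L/N)\). The substitution
\(z=1/(1+r)\) gives the Fourier coefficients
\[
\widehat Y(k)=\int_0^1Y(z)e^{2\pi ikz}\,dz
=\int_0^\infty\Lambda(r)e^{2\pi ik/(1+r)}\,dr .
\]
For \(k=0\), this equals \(\frac12(\E\tau^{-1/2})^2=\pi/4\), because
\(\E\tau^{-1/2}=\sqrt{2/\pi}\int_0^\infty\sech x\,dx=\sqrt{\pi/2}\).

For \(k\geq1\), rotate the contour to \(r=\rho e^{-i\pi/3}\). In the sector
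swept out, the exponential has modulus at most one, and \(\Lambda\) decays
rapidly at \(\infty\) and, by the functional equation, at \(0\). The measure
\(|\Lambda(r)|\,d\rho\) and the function
\(\im(1+r)^{-1}=\frac{\sqrt3}2(\rho+1+\rho^{-1})^{-1}\) are invariant under
\(\rho\mapsto1/\rho\). For \(\rho\geq1\),
\[
|\Lambda(r)|\leq\sum_{j\geq0}\frac{\beta_j}{\sinh(\beta_j\rho/2)}
\leq e^{-\pi(\rho-1)/4}\sum_{j\geq0}\frac{\beta_j}{\sinh(\beta_j/2)}
\leq7e^{-\pi\rho/4},
\]
since the last sum is less than \(3.15\). The arithmetic--geometric mean
inequality gives
\(\frac\pi8(\rho+2)+\frac{\sqrt3\pi k}{\rho+2}\geq2.92\sqrt k\). Therefore
\[
|\widehat Y(\pm k)|
\leq14\int_1^\infty
\exp\left(-\frac{\pi\rho}4-\frac{\sqrt3\pi k}{\rho+2}\right)d\rho
\leq\frac{112}\pi e^{\pi/8}e^{-2.92\sqrt k}\leq53e^{-2.92\sqrt k}.
\]
The Fourier series converges absolutely, so the Riemann sum equals
\(\sum_{n\in\mathbb Z}\widehat Y(nN)\).
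\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tie}]
For \(N\geq17\), \eqref{eq:termwise} and Lemma~\ref{lem:poisson} give
\[
\left|N\Sigma_N-\frac\pi4\right|
\leq\frac{9.6(N-1)}{N^3}+106\sum_{n\geq1}e^{-2.92\sqrt{nN}}<0.0313+0.0007 .
\]
So \(0.753<N\Sigma_N<0.818\) in this range, and \(N\Sigma_N\to\pi/4\). For
\(5\leq N\leq16\), Table~\ref{tab:tie} shows that \(0.78<N\Sigma_N<0.80\).

All terms of \(N\gamma_N\) in \eqref{eq:explicit} are positive, and
\(N\theta_j\leq\beta_j\). Hence
\[
N\gamma_N\geq\left(1+\cos\frac\pi{2N}\right)\sech\frac\pi2
+\left(1+\cos\frac{3\pi}{2N}\right)\sech\frac{3\pi}2 .
\]
The right side increases with \(N\). It exceeds \(0.806\) at \(N=5\) and
\(0.83\) at \(N=17\). This proves the inequalities for \(N\geq5\). For the
shortest paths, \eqref{eq:explicit} gives
\begin{equation}\label{eq:small}
(\Sigma_2,\gamma_2)=\left(\frac12,\frac38\right),\quad
(\Sigma_3,\gamma_3)=\left(\frac27,\frac7{26}\right),\quad
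(\Sigma_4,\gamma_4)=\left(\frac{21}{104},\frac7{34}\right),
\end{equation}
which settles \(N=4\). The limit of \(N\gamma_N\) follows from \eqref{eq:theta}
by dominated convergence, since \(\theta_j\geq\phi_j/2\) by concavity.
\end{proof}

\section{Endpoint opponents and paired targets}\label{sec:endpoint}

\begin{proposition}[Endpoint row]\label{prop:row}
For \(1\leq a\leq N-2\),
\[
A(a,0)\geq\frac1{500}\,\frac{au^2}{N^2}.
\]
For all sufficiently large \(N\) and the same \(a\), also
\(A(a,0)\geq\frac3{40}\frac{au^2}{N^2}-\frac12\).
\end{proposition}

We first credit the walker from \(a\) with all targets on its right, and then
subtract those that it loses. Thus \(A(a,0)=B(u)-\ell(u)\), where
\[
B(u)=\sum_{z=1}^{a-1}q_z(a,0)+u-\frac{N-1}2,
\qquad
\ell(u)=\sum_{z=a+1}^N\frac{1-h_z(z-a,z)}2 .
\]
By Lemma~\ref{lem:h}, each summand of \(\ell(u)\) is at most
\(\frac12(1-a^2/z^2)\). This function of \(z\) is concave and vanishes at
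\(a\). The trapezoid rule gives
\begin{equation}\label{eq:loss}
\ell(u)\leq\frac{u^2}{2N}+\frac14\left(1-\frac{a^2}{N^2}\right)
=\frac{u(u+1)}{2N}-\frac{u^2}{4N^2}.
\end{equation}

\subsection{Starts in the opponent's half}

\begin{proof}[Proof of Proposition~\ref{prop:row} for \(a\leq N/2\)]
Write \(S=\sum_{z=1}^{a-1}q_z(a,0)\). By \eqref{eq:loss},
\begin{equation}\label{eq:near}
A(a,0)\geq S-\frac{a-1}2+\frac{u(a-1)}{2N}+\frac{u^2}{4N^2}
\geq S-\frac{a-1}4+\frac1{16}.
\end{equation}
For \(1\leq z<a\), use \eqref{eq:onemode}, \eqref{eq:laplace}, and
\eqref{eq:theta}, with \(\theta_0\) taken for \(L=z\):
\[
q_z(a,0)=\Pr(T_{a-z,N-z}<T'_z)
\geq\frac{\cosh(u\theta_0)}{\cosh((N-z)\theta_0)}
\geq e^{-\pi r/2},\qquad r=\frac{a-z}z .
\]
On \([0,\frac32)\), the derivative of \(\log\frac{1+r}{1-2r/3}\) is at least
\(\frac85>\frac\pi2\). Hence \(q_z(a,0)\geq\frac13(5z/a-2)_+\). This minorant
is convex, so the trapezoid rule gives \(S\geq\frac3{10}a-\frac12\).

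For \(a\geq4\), it follows that
\(A(a,0)\geq\frac a{20}-\frac3{16}\geq\frac a{320}\). For \(a=1,2,3\), the
exponential bound makes the right side of \eqref{eq:near} at least
\[
\tfrac1{16},\qquad e^{-\pi/2}-\tfrac3{16},\qquad
e^{-\pi}+e^{-\pi/4}-\tfrac7{16},
\]
respectively. Each exceeds \(0.02\). This proves the first assertion. The
middle expression in \eqref{eq:near} also gives
\[
A(a,0)\geq a\left(\frac u{2N}-\frac15\right)-\frac12
\geq\frac{au^2}{5N^2}-\frac12,
\]
because \(\frac12\leq u/N\leq1\). This proves the second.
\end{proof}

\subsection{Starts in the opposite half}

Now let \(1\leq u<N/2\). We pair the targets \(L\) and \(M=N-L\), where
\(1\leq L\leq M\). Put
\[
p(i,v)=\Pr(T_{M-i,M}<T'_{L-v,L}),
\qquad
C_L(u)=p(u,0)-p(0,\min(u,L)).
\]
In \(B(u)\), the target \(L\) is credited with \(p(u,0)\). The target \(M\) is
credited with \(1-p(0,u)\) if \(u<L\), and with \(1=1-p(0,L)\) otherwise. Using
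also \eqref{eq:step}, we get
\begin{equation}\label{eq:pairs}
B(u)=\sideset{}{'}\sum_{1\leq L\leq N/2}C_L(u),
\qquad
C_L(1)=2D(L,M),
\qquad
B(1)=\Sigma_N,
\end{equation}
where the prime gives weight one half to a term with \(L=N/2\). Define
\[
m(u)=\max\left\{\tfrac23u(u+1),\ \tfrac{11}{15}u^2\right\}.
\]

\begin{lemma}[Growth of a paired contribution]\label{lem:growth}
Let \(2\leq u<N/2\) and \(1\leq L\leq N/2\). Then \(C_L(u)\geq m(u)C_L(1)\),
unless \((L,u)\) is \((1,2)\) or \((2,3)\). In these two cases,
\(C_L(u)\geq m(u)C_L(1)-N^{-2}\).
\end{lemma}

\begin{proof}
Write \(\varrho=C_L(u)/C_L(1)\).

\textbf{Range I: \(u\leq L\).}
The function \(W(i,v)=p(i,v)-p(v,i)\) is harmonic on \(0\leq v<i<u\), with
reflection at \(v=0\), and vanishes on the diagonal. Since \(p\) increases in
its first argument and decreases in its second, \(W(u,v)\leq W(u,0)=C_L(u)\).
The maximum principle gives \(W(i,v)\leq C_L(u)h_u(u-i,u-v)\). At \((1,0)\), by
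\eqref{eq:step}, this reads
\[
C_L(1)\leq2D(u,u)\,C_L(u).
\]
Convolution with a probability measure does not increase the \(L^2\) norm.
Keeping only the two slowest exponential summands of \(T_u\), whose rates are
\(\nu_0\leq\pi^2/(8u^2)\) and \(\nu_1\leq9\pi^2/(8u^2)\), we obtain
\[
D(u,u)=\|f_u\|_2^2\leq\frac{\nu_0\nu_1}{2(\nu_0+\nu_1)}
\leq\frac{9\pi^2}{160u^2}.
\]
Thus \(\varrho\geq\frac89u^2\geq m(u)\) for \(u\geq3\). For \(u=2\) we have
\(D(2,2)=\frac18\), so \(\varrho\geq4=m(2)\).

\textbf{Range II: \(u>L\).}
Here \(C_L(u)=p(u,0)\), and \(2u<N\) implies \(M-u\geq2\). Put
\[
\rho_j=\E e^{-\lambda_jT_{M-u,M}}=\frac{\cosh(u\theta_j)}{\cosh(M\theta_j)}.
\]
By \eqref{eq:onemode},
\begin{equation}\label{eq:firstmode}
C_L(u)\geq\rho_0,
\qquad
D(L,M)\leq\frac{\sin\phi_0}{L\cosh(M\theta_0)}.
\end{equation}
We also use \(\cosh x\geq0.939x^2\). Indeed, \(x^{-2}\cosh x\) is smallest
where \(x\tanh x=2\), and its value there is \(0.9394\ldots\).

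If \(L\geq9\), then \(u\geq10\), and \eqref{eq:firstmode} and \eqref{eq:theta}
give
\[
\varrho\geq0.939\,\frac{L\theta_0^2}{2\phi_0}\,u^2
\geq0.939\,\frac\pi4\left(1-\frac{\pi^2}{12\cdot18^2}\right)^2u^2
>\frac{11}{15}u^2=m(u).
\]

If \(2\leq L\leq8\), we keep two modes. By \eqref{eq:spectral},
\(C_L(u)=L^{-1}\sum_j(-1)^j\cot(\phi_j/2)\rho_j\). The terms alternate and
decrease in absolute value, and \(\cot(\phi_1/2)\leq\frac13\cot(\phi_0/2)\).
Moreover \((x\tanh x)'\geq1\) for \(x\geq1\), and \(u\theta_0>1\) by
\eqref{eq:theta}. Hence
\[
\log\frac{\rho_0}{\rho_1}
=\int_u^M\bigl(\theta_1\tanh(t\theta_1)-\theta_0\tanh(t\theta_0)\bigr)\,dt
\geq2(\theta_1-\theta_0).
\]
With the bound on \(D\) in \eqref{eq:firstmode} and the identity
\(\cot(\phi_0/2)/\sin\phi_0=1/\lambda_0\), this yields
\begin{equation}\label{eq:kappa}
\varrho\geq\kappa_Lu^2,
\qquad
\kappa_L=0.939\,\frac{\theta_0^2}{2\lambda_0}
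\left(1-\frac13e^{-2(\theta_1-\theta_0)}\right).
\end{equation}
The ratio \(m(u)/u^2\) is nonincreasing, and Table~\ref{tab:kappa} shows that
it is less than \(\kappa_L\) at \(u=\max(L+1,4)\). Only \((L,u)=(2,3)\) is
left, and there \(\varrho\geq9\kappa_2>m(3)-\frac12\).

If \(L=1\), then \(\cosh\theta_0=2\) and \(\varrho=\frac12\cosh(u\theta_0)\).
This equals \(\frac72=m(2)-\frac12\) at \(u=2\), and \(13>m(3)\) at \(u=3\). At
each later step it at least triples, while \(m\) at most doubles.

In the two excluded cases the shortfall is thus at most
\(\frac12C_L(1)=D(L,N-L)\), and \(N\geq2L+3\). At \(N=2L+3\), the bound in
\eqref{eq:firstmode} is \(1/97<5^{-2}\) for \(L=1\), and less than
\(0.017<7^{-2}\) for \(L=2\). It is at least halved each time \(N\) increases
by one. So it stays below \(N^{-2}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:row} for \(a>N/2\)]
Here \(2\leq u<N/2\). At most one value of \(L\) is excluded in
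Lemma~\ref{lem:growth}, so \eqref{eq:pairs} gives
\(B(u)\geq m(u)\Sigma_N-N^{-2}\). The last term of \eqref{eq:loss} absorbs
\(N^{-2}\), and
\[
A(a,0)\geq m(u)\Sigma_N-\frac{u(u+1)}{2N}.
\]
By Proposition~\ref{prop:tie}, this is at least
\((\frac23\cdot0.753-\frac12)u(u+1)/N\geq u^2/(500N)\). It is also at least
\((\frac{11}{15}N\Sigma_N-\frac12)u^2/N-\frac14\), where the coefficient tends
to \(\frac{11\pi}{60}-\frac12>\frac3{40}\). Since \(a\leq N\), both assertions
follow.
\end{proof}

\section{Complete classification of finite-path matchups}\label{sec:class}

\begin{theorem}[Sign and size of the path payoff]\label{thm:paths}
Let \(N\geq2\) and \(0\leq a,b\leq N\). If \(w_N(a,b)=0\), then
\(A_N(a,b)=0\). If \(w_N(a,b)\neq0\) and \((a,b)\) is not exceptional, then
\[
\frac1{1000}\leq\frac{A_N(a,b)}{w_N(a,b)}\leq13 .
\]
For every \(N\geq4\), we have \(A_N(N-1,0)=A_N(1,N)<0\). Moreover
\(A_4(3,0)=-7/1768\), and
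\[
\lim_{N\to\infty}N A_N(N-1,0)
=\frac\pi4-2\sum_{j\geq0}\sech\beta_j=-0.0492\ldots .
\]
\end{theorem}

\begin{proof}
The zero case and the reduction to \(\cT\) follow from symmetry. The upper
bound is Proposition~\ref{prop:upper}. Proposition~\ref{prop:row} says that
\(A\geq\psi/1000\) at \((a,0)\) for \(1\leq a\leq N-2\). By
Corollary~\ref{cor:reduction}, \(A\geq\psi/1000\geq w_N/1000\) on all of
\(\cT\) except possibly at \((N-1,0)\). At that point, \eqref{eq:exception} and
\eqref{eq:small} give the values \(\frac18\), \(\frac3{182}\), and
\(-\frac7{1768}\) for \(N=2,3,4\). The first two satisfy the lower bound. The
remaining assertions follow from \eqref{eq:exception} and
Proposition~\ref{prop:tie}.
\end{proof}

No exceptional pair contains a central vertex, so Theorem~\ref{thm:paths}
contains the central rows of \cite[Theorem~6.1]{si}. It also applies when the
center is forbidden.

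\begin{corollary}[Cycles and restricted starts]
The relation ``beats'' has a directed cycle if and only if \(N\geq4\). Suppose
that both players must start in a set \(S\) containing a vertex \(v\) with
\(2\leq v\leq N-2\). Then the optimal mixed strategies are exactly the
distributions on the points of \(S\) nearest to \(N/2\).
\end{corollary}

\begin{proof}
For \(N\leq3\), distance from the center decides every matchup. For
\(N\geq4\), each vertex in the list \(1,0,N-1,N,1\) beats the next one.

The points of \(S\) nearest to \(N/2\) lie in \(\{2,\dots,N-2\}\). They
therefore tie with each other and beat all other points of \(S\). Any mixture
of them guarantees the value zero. Any other mixture has negative payoff
against one of them.
\end{proof}

\section{Optimal Brownian rate and quadratic equilibrium stability}
\label{sec:brownian}

Let \(Q_z(x,y)\) be the analogue of \(q_z\) for independent standard reflected
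Brownian motions on \([0,1]\), and let \(F(x,y)=\int_0^1Q_z(x,y)\,dz\).

\begin{theorem}[Optimal uniform rate]\label{thm:rate}
Put
\[
e_N=\max_{0\leq a,b\leq N}
\left|\frac{U_N(a,b)}{N+1}-F\!\left(\frac aN,\frac bN\right)\right|.
\]
Then \(\sup_NNe_N<\infty\) and \(\limsup_NNe_N>0\).
\end{theorem}

\begin{proof}
The letter \(C\) denotes absolute constants. We may assume \(b<a\). Put
\(x=a/N\) and \(y=b/N\).

For \(z\notin\{a,b\}\), we have \(q_z(a,b)=\Pr(T_{k,L}<T'_{l,M})\), with
\(k=|z-a|\), \(l=|z-b|\), and \(L,M\in\{z,N-z\}\). By scaling,
\(Q_{z/N}(x,y)\) is the same probability for the Brownian passage times. The
inversion formula~\cite{gilpelaez}
\[
\Pr(X>0)=\frac12+\frac1\pi\int_0^\infty\im\E e^{i\omega X}\,\frac{d\omega}\omega,
\]
valid when \(X\) has no atom at zero, gives
\[
q_z(a,b)-Q_{z/N}(x,y)
=\frac1\pi\int_0^\infty\im\bigl(\Phi(\Theta)-\Phi(\vartheta)\bigr)
\frac{d\omega}\omega .
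\]
Here \(\Phi=G_{k,L}\overline{G_{l,M}}\) and
\(G_{k,L}(\zeta)=\cosh((L-k)\zeta)/\cosh(L\zeta)\). On \(\mathcal K\),
\eqref{eq:sector} gives \(|G_{k,L}(\zeta)|\leq2.15e^{-k\re\zeta}\) and
\[
\left|\frac{G_{k,L}'(\zeta)}{G_{k,L}(\zeta)}\right|
=\left|\int_{L-k}^L\bigl(\tanh(t\zeta)+t\zeta\sech^2(t\zeta)\bigr)\,dt\right|
\leq Ck .
\]
So Lemma~\ref{lem:fourier} applies with \(R=k+l\geq2\), and integration yields
\begin{equation}\label{eq:qQ}
|q_z(a,b)-Q_{z/N}(x,y)|\leq\frac C{(|z-a|+|z-b|)^2}.
\end{equation}
For \(z\in\{a,b\}\) the difference is zero. The sum of these errors over \(z\)
is bounded.

Next, \(t\mapsto Q_t(x,y)\) is monotone on each of \([0,y]\), \([y,x]\), and
\([x,1]\). On the middle interval this holds pathwise. For \(t\geq x\), the
strong Markov property shows that \(2Q_t-1\) is the probability that the upper
motion reaches \(t\) before the two motions meet, which decreases in \(t\). The
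case \(t\leq y\) is symmetric. The total variation is therefore bounded, and
\(|\sum_{z=0}^NQ_{z/N}(x,y)-(N+1)F(x,y)|\leq C\). This proves \(Ne_N\leq C\).

For the lower bound, take \(N\) even, \(a=N/2\), and \(b=0\). The errors in
\eqref{eq:qQ} now sum to \(O(1/N)\). The function \(g(t)=Q_t(\frac12,0)\) is
continuous on \([0,1]\), with \(g(0)=0\). On each of \((0,\frac12)\) and
\((\frac12,1)\) it is monotone, and it is continuously differentiable by the
inversion formula. So it is absolutely continuous. With \(\{\cdot\}\) denoting
the fractional part, the Riemann--Lebesgue lemma gives
\[
\sum_{z=0}^Ng\!\left(\frac zN\right)-N\int_0^1g(t)\,dt-\frac{g(0)+g(1)}2
=\int_0^1\left(\{Nt\}-\frac12\right)g'(t)\,dt\longrightarrow0 .
\]
Hence \(U_N(N/2,0)-(N+1)F(\frac12,0)\) tends to \(g(1)/2-F(\frac12,0)\). This
limit is negative: \(g(1)\leq1\), while \(F(\frac12,0)>\frac12\) by
Theorem~\ref{thm:paths} and the convergence just proved.
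\end{proof}

\begin{theorem}[Continuum order and quadratic stability]\label{thm:continuum}
Let \(x,y\in[0,1]\). If \(w(x,y)=0\), then \(F(x,y)=\frac12\). Otherwise
\begin{equation}\label{eq:order}
\frac3{80}\leq\frac{F(x,y)-\frac12}{w(x,y)}\leq13 .
\end{equation}
At the midpoint,
\begin{equation}\label{eq:quadratic}
\frac3{320}(1-2y)^2\leq F\!\left(\frac12,y\right)-\frac12
\leq\frac{\pi^2}8(1-2y)^2 .
\end{equation}
For a probability measure \(\mu\) on \([0,1]\), let
\(\eta(\mu)=\sup_y\int(\frac12-F(x,y))\,d\mu(x)\) be its worst-case loss. Then
\begin{equation}\label{eq:mixed}
\frac3{320}\int(1-2x)^2\,d\mu(x)\leq\eta(\mu)
\leq\frac{13}4\int(1-2x)^2\,d\mu(x).
\end{equation}
\end{theorem}

\begin{proof}
For large \(N\), the second assertion of Proposition~\ref{prop:row} and
Corollary~\ref{cor:reduction} give \(A\geq\frac3{80}\psi-\frac12\) on
\(\cT\cap\{b\geq1\}\). Fix rational \(0<y<x<1-y\), and put \(\delta=x-y\) and
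\(\sigma=1-x-y\). Divide by \(N\), and let \(N\to\infty\) through common
denominators. By Theorem~\ref{thm:rate} and Proposition~\ref{prop:upper},
\[
\frac3{80}\,\sigma\delta(1+\sigma^2-\delta^2)\leq F(x,y)-\frac12
\leq\min\left\{\frac{\pi^2}2\sigma\delta,\ 13\,w(x,y)\right\}.
\]
Since \(F\) is continuous on \([0,1]^2\) \cite[Theorem~7.1]{si}, these bounds
hold on the closed triangle. With the symmetries of \(F\), they give the zero
case and \eqref{eq:order}. Taking \(\sigma=\delta=|1-2y|/2\) gives
\eqref{eq:quadratic}.

The lower bound in \eqref{eq:mixed} follows from \eqref{eq:quadratic} by
testing \(\mu\) against \(y=\frac12\). For the upper bound, note that
\(w(x,y)\geq-(x-\frac12)^2\). By \eqref{eq:order},
\(\frac12-F(x,y)\leq13(x-\frac12)^2\) for every \(y\).
\end{proof}

Strategies with worst-case loss \(\eta\) thus lie at root-mean-square distance
of exact order \(\eta^{1/2}\) from the midpoint. The cubic bound of~\cite{si}
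gives concentration at the scale \(\eta^{1/3}\).

\appendix
\section{Finite evaluations used in the proofs}\label{app}

Table~\ref{tab:tie} evaluates the first formula of \eqref{eq:explicit}. By the
symmetry of \(D\), only \(L\leq8\) is needed. The proof uses only that the
entries for \(5\leq N\leq16\) lie between \(0.78\) and \(0.80\).

\begin{table}[htbp]
\centering
\caption{The tie sum on short paths, rounded to three decimals.}
\label{tab:tie}
\begin{tabular}{@{}lccccccc@{}}
\toprule
\(N\) & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\(N\Sigma_N\) & 0.808 & 0.795 & 0.793 & 0.792 & 0.791 & 0.790 & 0.789\\
\midrule
\(N\) & 11 & 12 & 13 & 14 & 15 & 16 & \\
\(N\Sigma_N\) & 0.788 & 0.788 & 0.787 & 0.787 & 0.787 & 0.787 & \\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:kappa} evaluates \eqref{eq:kappa}. In each column,
\(\kappa_L\) exceeds the required value by more than \(0.01\).

\begin{table}[htbp]
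\centering
\caption{The constants in Lemma~\ref{lem:growth}, with \(u_0=\max(L+1,4)\).}
\label{tab:kappa}
\begin{tabular}{@{}lccccccc@{}}
\toprule
\(L\) & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
\(\theta_0\) & 0.7478 & 0.5120 & 0.3877 & 0.3116 & 0.2603 & 0.2235 & 0.1957\\
\(\theta_1\) & 1.6530 & 1.3170 & 1.0607 & 0.8794 & 0.7478 & 0.6491 & 0.5727\\
lower bound for \(\kappa_L\)
 & 0.847 & 0.857 & 0.846 & 0.831 & 0.816 & 0.801 & 0.789\\
\(m(u_0)/u_0^2\)
 & \(5/6\) & \(5/6\) & \(4/5\) & \(7/9\) & \(16/21\) & \(3/4\) & \(20/27\)\\
\bottomrule
\end{tabular}
\end{table}

The values \(A_2(1,0)=1/8\) and \(A_3(2,0)=3/182\) obtained from
\eqref{eq:small} agree with those found by product-chain calculations in
\cite[(6.2) and (6.8)]{si}.

\end{document}
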